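\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{Definition}{Definition}
\newtheorem*{Remark}{Remark}
\newtheorem*{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\FFblc}{\FF_{\rm blc}}
\newcommand{\Fn}{\mathbb{F}_n}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Bi-Log-Concave Maximum Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution functions $F$ with concave $\log F$ and $\log(1-F)$ form a model which contains all log-concave densities and densities with any number of modes. It is convex neither in the density nor in the log-density. We show that maximum likelihood estimation is a convex problem nonetheless, because a relaxation in terms of the two log-hazard functions is exact. Every non-degenerate distribution with finite mean has a unique likelihood projection onto the model, and the maximum likelihood estimator solves an explicit finite-dimensional convex program. If the model is correct, the estimator attains the minimax rate $n^{-2/3}$ in squared Hellinger distance. A weighted Marshall inequality shows that its distribution function is $\sqrt n$-consistent, uniformly over the model. Where $\log F$ and $\log(1-F)$ have continuous and negative second derivatives, the estimated density has a cube-root limit law, given by a second-order differential equation driven by Brownian motion. Convexity, uniqueness and the minimax rate extend to the heavy-tailed bi-$s^*$-concave models with $-1\le s^*<0$, under a logarithmic moment condition and a bound on atoms. For $s^*<-1$ uniqueness fails.
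\end{abstract}

\paragraph{AMS subject classifications.} 62G07, 62G20, 62E20, 90C25.

\paragraph{Key words.} convex relaxation, cube-root asymptotics, hazard, Marshall's inequality, multimodal density, shape constraint.

\section{Introduction}

Much of the appeal of log-concave densities rests on their maximum likelihood estimator (MLE). It needs no tuning parameter, it is unique, and it solves a convex program (D\"umbgen and Rufibach, 2009). It has a well-defined target when the model is wrong (D\"umbgen, Samworth and Schuhmacher, 2011). On the real line it is minimax rate-optimal (Kim and Samworth, 2016), and its pointwise limit distribution is known (Balabdaoui et al., 2009). But a log-concave density is unimodal. D\"umbgen, Kolesnyk and Wilke (2017) removed this restriction by placing the constraint on the distribution function.

\begin{Definition}[Bi-log-concavity]
The class $\FFblc$ consists of all non-degenerate distribution functions $F$ on $\R$ for which $\log F$ and $\log(1-F)$ are concave.
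\end{Definition}

They characterised this class and constructed honest confidence bands for its members. Laha et al.\ (2021) extended these results to the bi-$s^*$-concave classes, which allow polynomial tails, and Saumard (2019) studied convolutions and isoperimetry. We are not aware of any theory of the MLE in these models. There is an evident obstacle: neither mixtures nor normalised geometric means of bi-log-concave densities need be bi-log-concave. The MLE under one of the two constraints alone is classical (Marshall and Proschan, 1965). But in terms of the hazard function, which makes that problem convex, the other constraint is non-convex. A different route to multimodal estimates was taken by Ki et al.\ (2026). They keep convexity by bounding the positive variation of $(\log f)'$, and the bound is a tuning parameter.

The present paper develops likelihood theory for $\FFblc$. Its starting point is that the geometric mean of two bi-log-concave densities, without normalisation, always lies below a third one. This comes from an exact convex relaxation of the model, and it leads to counterparts of all the properties listed in the first paragraph. So one can estimate a multimodal density by a unique, affine equivariant MLE without choosing a bandwidth, a penalty or the number of modes. The price is the minimax rate $n^{-2/3}$ in squared Hellinger distance, compared with $n^{-4/5}$ under log-concavity.

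Section~\ref{sec:relax} describes the relaxation. In Section~\ref{sec:mle} we obtain existence and uniqueness of the estimator and a finite convex program for it. Both sections cover bi-$s^*$-concavity for $-1\le s^*\le0$, and we show that the bound $-1$ is sharp. Section~\ref{sec:cons} contains consistency and the minimax rate for the same range. For $s^*=0$ it also contains a Marshall inequality and the pointwise limit distribution. The proofs are collected in Section~\ref{sec:proofs}.

\section{A convex relaxation}
\label{sec:relax}

Write $J(F):=\{0<F<1\}$. For a real number $k\ge1$ let $\FF_k$ be the set of continuous distribution functions $F$ which are differentiable on $J(F)$, with derivative $f$, such that
\[
	f/F^k \ \text{is non-increasing and} \ f/(1-F)^k \ \text{is non-decreasing on} \ J(F).
\]
Let $\Lambda(u):=\int_1^u v^{-k}\,dv$. A non-degenerate $F$ belongs to $\FF_k$ if and only if $\Lambda(F)$ and $\Lambda(1-F)$ are concave functions from $\R$ to $[-\infty,0]$. In that case $f$ is bounded and positive on $J(F)$. See Theorem~1 of D\"umbgen et al.\ (2017) and Theorem~3 of Laha et al.\ (2021). Thus $\FF_1=\FFblc$, and $\FF_k$ is the bi-$s^*$-concave class with $s^*=1-k$. The class $\FF_2$ contains all Student distributions with at least one degree of freedom.

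By monotonicity, $f$ has a limit at each finite endpoint of $J(F)$. We take this limit as its value there, and we set $f:=0$ outside the closure of $J(F)$. Then $f$ is upper semicontinuous.

\begin{Example}[Non-convexity]
Mixtures of uniform distributions on separated intervals are not in $\FFblc$. Next, $f_0(x):=4^{|x|}\log2$ on $[-1/2,1/2]$ is a bi-log-concave density, with $F_0(x)=4^x/2$ for $0\le x\le1/2$. Just left of $0$, the density $f\propto f_0(x)e^{-x}$ satisfies $f/(1-F)<2<1+\log4=-f'/f$. Its hazard is therefore decreasing there. For small $t>0$ the same is true of $f\propto f_0(x)^{1-t}(e^{-x/t})^t$, a normalised geometric mean of $f_0$ and a truncated exponential density.
\end{Example}

For $F\in\FF_k$ we define on $J(F)$ the \textsl{pair of $F$},
\[
	a:=\log\frac{f}{F^k},\qquad b:=\log\frac{f}{(1-F)^k}.
\]
These functions are monotone in opposite directions, and $b-a=k\logit F$. Hence both are locally Lipschitz-continuous. One recovers $F=G(a,b)$ and $f=g(a,b)$ with
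\[
	G(a,b):=\frac{e^{-a/k}}{e^{-a/k}+e^{-b/k}},\qquad
	g(a,b):=\bigl(e^{-a/k}+e^{-b/k}\bigr)^{-k}.
\]
The relation $F'=f$ becomes $b'-a'=\psi(a,b)$, where
\[
	\psi(a,b):=\frac{k\,g}{G(1-G)}(a,b)
	=k\,e^{(a+b)/k}\bigl(e^{-a/k}+e^{-b/k}\bigr)^{2-k}.
\]
For $k=1$ this is just $\psi(a,b)=e^a+e^b$. The function $\log g$ is concave, and strictly so on lines not parallel to $(1,1)$. If $k\le2$, then $\log\psi$ and $\psi$ are convex. This suggests replacing the equation with an inequality, a device familiar from geometric programming (Boyd et al., 2007).

\begin{Definition}[Admissible pairs]
A pair $(a,b)$ of locally Lipschitz-continuous functions on a nonvoid open interval $J$ is \textsl{admissible} if
\[
	a'\le0,\qquad b'\ge0,\qquad b'-a'\ge\psi(a,b)
\]
almost everywhere. It is \textsl{exact} if the last inequality is an equality almost everywhere.
\end{Definition}

\begin{Theorem}
\label{thm:relax}
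Let $1\le k\le2$. The admissible pairs on $J$ form a convex set. For each of them there exists an $F\in\FF_k$ with $f\ge g(a,b)$ on $J$. In particular, for $F_0,F_1\in\FF_k$ and $t\in(0,1)$ there exists an $F\in\FF_k$ such that
\[
	f\ \ge\ f_0^{1-t}f_1^{t}\quad\text{on} \ J(F_0)\cap J(F_1).
\]
\end{Theorem}

Thus nothing is gained by the relaxation when one maximises a criterion which is increasing in the density.

\section{Maximum likelihood estimation}
\label{sec:mle}

For a probability distribution $P$ on $\R$ let $L(F,P):=\int\log f\,dP\in[-\infty,\infty)$. For $t\ge0$ put
\[
	\varrho(t):=t \ \ \text{if} \ k=1,\qquad
	\varrho(t):=\frac{k}{k-1}\log(1+t) \ \ \text{if} \ k>1 .
\]

\paragraph{Condition (*)}
$\int\varrho(|x|)\,P(dx)<\infty$, and $P(\{x\})<1/k$ for all $x\in\R$.

\medskip
For $k=1$ this says that $P$ is non-degenerate with finite mean. It is the same condition as for log-concave projections (D\"umbgen et al., 2011).

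\begin{Theorem}
\label{thm:proj}
\textbf{(i)} Let $k\ge1$, and let $P$ satisfy Condition~(*). Then $L(\cdot,P)$ attains a finite maximum on $\FF_k$.

\noindent
\textbf{(ii)} If in addition $k\le2$, the maximiser $F_P$ is unique, and $J(F_P)$ is the interior of the convex hull of $\supp P$.

\noindent
\textbf{(iii)} For each $k>2$ there is an empirical distribution which satisfies Condition~(*) and has more than one maximiser.
\end{Theorem}

The boundary $k=2$ corresponds to Cauchy tails. A parametric precedent is the unimodality of the Cauchy location-scale likelihood (Copas, 1975).

\paragraph{A finite convex program.}
From now on let $1\le k\le2$. Consider observations $X_1,\dots,X_n$ with empirical distribution $P_n$ and empirical distribution function $\Fn$. Let $x_1<\dots<x_m$ be their distinct values, with relative frequencies $w_1,\dots,w_m<1/k$. The MLE is $\Fh_n:=F_{P_n}$, with density $\fh_n$. By uniqueness it is affine equivariant.

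For points $v=(a,b)$ and $\tilde v=(\tilde a,\tilde b)$ with $a\ge\tilde a$ and $b\le\tilde b$ define
\[
	\tau(v,\tilde v):=\int_{\tilde a}^{a}\frac{du}{\psi(u,b)}
		+\int_b^{\tilde b}\frac{du}{\psi(\tilde a,u)} .
\]
Here $\tilde a$ and $b$ are real, while $a$ and $\tilde b$ may be $+\infty$. Both integrals are elementary. For $k=1$ the first one equals $e^{-b}\log\bigl((1+e^{b-\tilde a})/(1+e^{b-a})\bigr)$.

Let $V$ be the set of vectors $v=(v_i)_{i=1}^m$, $v_i=(a_i,b_i)$, with $a_1=b_m=\infty$ and the other $2m-2$ coordinates real, such that
\begin{equation}
\label{eq:V}
	a_i\ge a_{i+1},\qquad b_i\le b_{i+1},\qquad
	\tau(v_i,v_{i+1})\ge x_{i+1}-x_i\qquad(1\le i<m).
\end{equation}
We set $g(\infty,b):=e^b$ and $g(a,\infty):=e^a$.

\begin{Theorem}
\label{thm:program}
The set $V$ is convex. The concave function $\sum_iw_i\log g(v_i)$ has a unique maximiser $v$ on $V$, and
\[
	\Fh_n(x_i)=G(v_i),\qquad \fh_n(x_i)=g(v_i).
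\]
Let $y_i-x_i$ be the first integral in $\tau(v_i,v_{i+1})$. Then $y_i\in[x_i,x_{i+1}]$, and the pair $(a,b)$ of $\Fh_n$ satisfies $b=b_i$ on $(x_i,y_i)$ and $a=a_{i+1}$ on $(y_i,x_{i+1})$.
\end{Theorem}

For $k=1$ the function $\log\fh_n$ is thus piecewise linear. Decreasing pieces with constant hazard alternate with increasing pieces with constant reverse hazard. Because of this saw-tooth shape, the modes of $\fh_n$ should not be read as estimates of the modes of $f$.

\section{Consistency properties}
\label{sec:cons}

In all probabilistic statements the observations are independent and identically distributed. We write $d_H^2(f,\tilde f):=\int(f^{1/2}-\tilde f^{1/2})^2\,dx$.

\begin{Theorem}
\label{thm:rate}
Let $1\le k\le2$.

\noindent
\textbf{(i)} If the distribution $P$ of the observations satisfies Condition~(*), then almost surely $\fh_n$ is defined for large $n$, and $\int|\fh_n-f_P|\,dx\to0$.

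\noindent
\textbf{(ii)} There are constants $c>0$ and $C=C(k)$ such that for $n\ge3$,
\[
	c\,n^{-2/3}\le\inf_{\tilde f_n}\sup_{F\in\FF_k}\Ex_F\,d_H^2(\tilde f_n,f)
	\le\sup_{F\in\FF_k}\Ex_F\,d_H^2(\fh_n,f)\le C\,n^{-2/3},
\]
where the infimum is over all density estimators.
\end{Theorem}

In the rest of this section $k=1$. Marshall (1970) showed that the least concave majorant of $\Fn$ is at least as close as $\Fn$, in supremum norm, to every concave distribution function on $[0,\infty)$. Kim et al.\ (2018) obtained a version for the log-concave MLE at special densities, including the log-affine ones. The next inequality is deterministic and holds at every member of $\FFblc$. Its hypothesis is a bound of weighted Kolmogorov--Smirnov type, as in the bands of D\"umbgen et al.\ (2017).

\begin{Theorem}
\label{thm:marshall}
Let $m\ge2$, $F\in\FFblc$ and $0<\gamma\le1/2$. If $|\Fn-F|\le\eps\,(F(1-F))^\gamma$ on $\R$, then
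\[
	\|\Fh_n-\Fn\|_\infty\le30\,\eps/\gamma .
\]
Consequently, $\|\Fh_n-F\|_\infty=O_p(n^{-1/2})$ for samples from $F$, uniformly in $F\in\FFblc$.
\end{Theorem}

The local behaviour of $\fh_n$ is governed by the following process. Let $W$ be a two-sided standard Brownian motion, and let $S:=\sup_t\bigl(|W(t)|-((|t|-1)^+)^2/2\bigr)<\infty$.

\begin{Lemma}
\label{lem:H}
Let $0<\theta<1$. Almost surely there is exactly one function $H$ on $\R$ with Lipschitz-continuous derivative such that $H(t)=o(|t|)$ as $|t|\to\infty$, $-\theta\le H''\le1-\theta$ almost everywhere, and
\begin{equation}
\label{eq:H}
	H''=\begin{cases}1-\theta&\text{on} \ \{H>W\},\\ -\theta&\text{on} \ \{H<W\}.\end{cases}
\end{equation}
The random variable $Z_\theta:=H'(0)$ is symmetric and non-degenerate. Its modulus is stochastically smaller than $(\min\{\theta,1-\theta\}/2)^{1/3}(2S+1)$.
\end{Lemma}

\begin{Theorem}
\label{thm:limit}
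Let the observations have distribution function $F\in\FFblc$, and let $x_o\in J(F)$.

\noindent
\textbf{(i)} Suppose that $f$ is continuously differentiable near $x_o$, and that $(\log F)''$ and $(\log(1-F))''$ are negative at $x_o$. The latter means that
\[
	\theta:=\Bigl(F+\frac{F(1-F)f'}{f^2}\Bigr)(x_o)\ \in\ (0,1).
\]
Then
\[
	\bigl(nF(x_o)(1-F(x_o))\bigr)^{1/3}\Bigl(\frac{\fh_n(x_o)}{f(x_o)}-1\Bigr)
	\ \to_d\ Z_\theta .
\]

\noindent
\textbf{(ii)} If $\log F$ or $\log(1-F)$ is affine near $x_o$, then $\fh_n(x_o)-f(x_o)=O_p(n^{-1/2})$.
\end{Theorem}

If the upper bound $1-\theta$ in Lemma~\ref{lem:H} is formally replaced with $\infty$, then $H(t)+\theta t^2/2$ becomes the greatest convex minorant of $W(t)+\theta t^2/2$. That process governs the MLE of a monotone hazard (Prakasa Rao, 1970). In the present model both constraints remain visible in the limit. The idea of identifying a limit process through its optimality conditions follows Groeneboom et al.\ (2001). We have no closed formula for the law of $Z_\theta$.

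\begin{Remark}
By Lemma~\ref{lem:H}, for each $\alpha\in(0,1)$ there is a universal constant $z_\alpha$ with $\sup_\theta\Pr(|Z_\theta|\ge z_\alpha)\le\alpha$. In both cases of Theorem~\ref{thm:limit}, Slutsky's lemma shows that the interval with endpoints
\[
	\fh_n(x_o)\Bigl(1\pm z_\alpha\bigl(n\Fh_n(x_o)(1-\Fh_n(x_o))\bigr)^{-1/3}\Bigr)
\]
covers $f(x_o)$ with asymptotic probability at least $1-\alpha$, for fixed $F$. It requires no bandwidth, no bias correction and no estimate of $f'$.
\end{Remark}

\section{Proofs}
\label{sec:proofs}

The letter $C$ denotes constants which depend only on $k$. For $F\in\FF_k$ let $\mu$ be its median and $M:=f(\mu)$. Let $F_*$ have density $f_*(x)\propto e^{-\varrho(|x|)}$. Then $f_*/F_*^k$ is constant on $(-\infty,0]$ and decreasing on $[0,\infty)$. By symmetry, $F_*\in\FF_k$. Moreover,
\begin{equation}
\label{eq:Lstar}
	L(F_*,P)=\log f_*(0)-\int\varrho(|x|)\,P(dx).
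\end{equation}
We begin with three auxiliary results.

\begin{Lemma}
\label{lem:compact}
Let $k\ge1$.

\noindent
(i) Every $F\in\FF_k$ satisfies $f(x)\le CM\exp(-\varrho(M|x-\mu|))$.

\noindent
(ii) For $R,\delta>0$ and $\pi<1/k$ there is a compact set $K\subset\R\times(0,\infty)$ with the following property. Suppose that $\int\varrho(|x|)\,P(dx)\le R$, and that $P(I)\le\pi$ for all intervals $I$ of length $2\delta$. Then $L(F,P)\ge-R$ implies $(\mu,M)\in K$.

\noindent
(iii) Let $F_j\in\FF_k$ with $(\mu_j,M_j)$ in a compact subset of $\R\times(0,\infty)$. Then along a subsequence, $\int|f_j-f|\,dx\to0$ for some $F\in\FF_k$, and $\limsup f_j(y_j)\le f(y)$ whenever $y_j\to y$. Along this subsequence, $\limsup L(F_j,Q_j)\le L(F,Q)$ whenever $Q_j\to Q$ weakly.
\end{Lemma}

\begin{proof}[\bf Proof]
(i) By symmetry let $x>\mu$, and put $t:=M(x-\mu)$ and $y:=(\mu+x)/2$. Since $f/F^k$ is non-increasing, $f\ge2^{-k}f(x)$ on $[\mu,x]$. Hence
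\[
	f(x)\le2^kM\min\bigl\{1,\ 2(1-F(y))/t\bigr\}.
\]
The concave function $\Lambda(1-F)\le0$ has slope $-2^kM$ at $\mu$, so $\Lambda(1-F(y))\le-t$. Thus $1-F(y)\le e^{-t}$ if $k=1$, and $1-F(y)\le(1+(k-1)t)^{-1/(k-1)}$ if $k>1$. This gives (i).

(ii) By (i),
\[
	-R\le\log(CM)-\int\varrho(M|x-\mu|)\,P(dx)\le\log(CM)-(1-\pi)\varrho(M\delta).
\]
The right side tends to $-\infty$ as $M\to0$. It does so as $M\to\infty$ too, because $(1-\pi)k>k-1$. So $M$ is confined to a compact subset of $(0,\infty)$, and the integral is bounded. By Markov's inequality, $P$ gives mass at least $1/2$ to a bounded interval depending only on $R$ and $k$. Hence $\mu$ is bounded.

(iii) By (i), the $F_j$ are tight and uniformly Lipschitz-continuous. So a subsequence converges uniformly to a continuous distribution function $F$. Concavity of $\Lambda(F_j)$ and $\Lambda(1-F_j)$ passes to the limit, whence $F\in\FF_k$.

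On $\{F_j>0\}$ the left derivative of $\Lambda(F_j)$ is $f_j/F_j^k$. If $F(y)>0$, then for small $\eta>0$ and large $j$,
\[
	\frac{f_j}{F_j^k}(y_j)\le\frac{\Lambda(F_j(y_j))-\Lambda(F_j(y-\eta))}{y_j-y+\eta}.
\]
Letting $j\to\infty$ and then $\eta\downarrow0$ yields $\limsup f_j(y_j)\le f(y)$. If $F(y)=0$, use the right derivative of $\Lambda(1-F_j)$ instead. Now $\int|f_j-f|=2\int(f_j-f)^+\to0$ by dominated convergence. The last claim follows from Skorokhod's representation and Fatou's lemma, as the $f_j$ are uniformly bounded.
\end{proof}

\begin{Lemma}
\label{lem:tau}
Let $1\le k\le2$, and let $s<t$ be real numbers.

\noindent
(i) The function $\tau(v,\tilde v)$ is finite, continuous, and non-decreasing in $a$ and $\tilde b$. It tends to $0$ if $\max(\tilde a,b)\to\infty$ while $\min(\tilde a,b)$ stays bounded below.

\noindent
(ii) If an admissible pair on $(s,t)$ has limits $v$ at $s$ and $\tilde v$ at $t$, then $t-s\le\tau(v,\tilde v)$. The inequality is strict unless the pair is exact.

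\noindent
(iii) If $t-s\le\tau(v,\tilde v)$, such a pair exists. In case of equality there is an exact one for which first $b$ and then $a$ is constant.
\end{Lemma}

\begin{proof}[\bf Proof]
The function $\psi$ is symmetric, $\partial_a\log\psi=(1-(2-k)G)/k\ge0$, and $\psi(a,b)\ge k\,e^{(a+(k-1)b)/k}$. Part~(i) follows by dominated convergence. In (ii), monotonicity of $\psi$ gives
\[
	t-s\le\int_s^t\frac{b'-a'}{\psi(a,b)}\,dx
	\le\int_s^t\Bigl(\frac{-a'}{\psi(a,b(s+))}+\frac{b'}{\psi(a(t-),b)}\Bigr)dx
	=\tau(v,\tilde v),
\]
and the first step is strict unless the pair is exact. For (iii) let $c:=\tau(v,\tilde v)/(t-s)\ge1$. First lower $a$ according to $a'=-c\psi(a,b)$, with $b$ fixed. Then raise $b$ according to $b'=c\psi(a,b)$, with $a$ fixed. Passing from $v$ to $\tilde v$ in this way takes time $\tau(v,\tilde v)/c=t-s$.
\end{proof}

We call $v\in V$ \textsl{tight} if $\tau(v_i,v_{i+1})=x_{i+1}-x_i$ for all $i$.

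\begin{Lemma}
\label{lem:tight}
Let $1\le k\le2$, and let $x_1<\dots<x_m$ be arbitrary with $m\ge2$. Then $V$ is convex. For each $v\in V$ there is a tight $v^*\in V$ with $v^*\ge v$ in all coordinates. For each tight $v$ there is an $F_v\in\FF_k$ with $J(F_v)=(x_1,x_m)$ whose pair has the values, or limits, $v_i$ at $x_i$.
\end{Lemma}

\begin{proof}[\bf Proof]
Admissible pairs form a convex set because $\psi$ is convex. By Lemma~\ref{lem:tau}, a vector with $a_1=b_m=\infty$ lies in $V$ if and only if an admissible pair on $(x_1,x_m)$ interpolates it. Hence $V$ is convex.

By Lemma~\ref{lem:tau}~(i), the set $\{v^*\in V:v^*\ge v\}$ is compact. Let $v^*$ maximise the sum of the real coordinates on this set. Suppose that $\tau(v_i^*,v_{i+1}^*)>x_{i+1}-x_i$. Then $b_i^*<b_{i+1}^*$ or $a_i^*>a_{i+1}^*$. In the first case we increase $b_i^*$ slightly. This preserves the order constraints and the strict inequality, and it does not decrease $\tau(v_{i-1}^*,v_i^*)$. In the second case we may increase $a_{i+1}^*$ for the same reasons. Either way maximality is contradicted, so $v^*$ is tight.

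For tight $v$, concatenate the exact pairs from Lemma~\ref{lem:tau}~(iii), and put $F_v:=G(a,b)$. This function increases from $0$ to $1$ on $(x_1,x_m)$. Its derivative is $G(1-G)(b'-a')/k=g(a,b)$. Hence $F_v\in\FF_k$, and its pair is $(a,b)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:relax}]
Convexity was noted above. Let $(a,b)$ be admissible on $J$, and let $y_1,y_2,\dots$ be distinct and dense in $J$. For $j\ge3$, order $y_1,\dots,y_j$ and evaluate the pair at these points. Replacing the first value of $a$ and the last value of $b$ with $\infty$ gives an element of the corresponding set $V$, by Lemma~\ref{lem:tau}. Since $g$ is increasing in both arguments, Lemma~\ref{lem:tight} yields an $F_j\in\FF_k$ with $f_j\ge g(a,b)$ at $y_1,\dots,y_j$.

Lemma~\ref{lem:compact}~(ii), applied to the uniform distribution on $\{y_1,y_2,y_3\}$, confines $(\mu_j,M_j)$ to a compact set. A limit $F$ as in Lemma~\ref{lem:compact}~(iii) satisfies $f\ge g(a,b)$ at every $y_j$. By upper semicontinuity this holds on all of $J$. For the last assertion, apply this to the convex combination of the pairs of $F_0$ and $F_1$, and use concavity of $\log g$.
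\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:proj}]
\textbf{Part (i).} Condition~(*) and \eqref{eq:Lstar} show that Lemma~\ref{lem:compact}~(ii) applies to all $F$ with $L(F,P)\ge L(F_*,P)$. Now apply Lemma~\ref{lem:compact}~(iii) to a maximising sequence.

\textbf{Part (ii).} Let $J$ be the interior of the convex hull of $\supp P$, and let $F$ be a maximiser. Then $J\subset J(F)$, because $L(F,P)>-\infty$. Suppose that $z:=\sup J$ is finite with $F(z)<1$. Then $\min\{F/F(z),1\}$ has a larger likelihood. It belongs to $\FF_k$, because $(1-F)/(F(z)-F)$ is non-decreasing left of $z$. This contradiction and its mirror image show that $J(F)=J$.

At an endpoint of $J$ which is an atom of $P$ we evaluate pairs by their limits. By Theorem~\ref{thm:relax} and upper semicontinuity, admissible pairs on $J$ satisfy
\begin{equation}
\label{eq:relaxed}
	\int\log g(a,b)\,dP\le\max_{F\in\FF_k}L(F,P).
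\end{equation}
Suppose that $F_0\ne F_1$ are maximisers, and let $(a,b)$ be the average of their pairs. Then $g(a,b)\ge\sqrt{f_0f_1}$, with strict inequality where $F_0\ne F_1$. Hence equality holds in \eqref{eq:relaxed}, and $P(F_0\ne F_1)=0$.

Let $I$ be a component of the open set $\{F_0\ne F_1\}\subset J$. We claim that $(a,b)$ is not exact on $I$. With $\psi_j:=k(\logit F_j)'$, convexity of $\log\psi$ gives
\[
	\psi(a,b)\le\sqrt{\psi_0\psi_1}\le(\psi_0+\psi_1)/2=b'-a' .
\]
If $k<2$, the first inequality is strict on $I$. If $k=2$, exactness would force $\psi_0=\psi_1$ on $I$. Then $\logit F_0-\logit F_1$ would be a nonzero constant on $I$, so $I=J$. But then $P$ would be carried by the endpoints of $J$, although its atoms are smaller than $1/2$. This proves the claim.

Let $(s,t)\supset I$ be the component of $\R\setminus\supp P$. It is bounded, because it meets $J$. If $s\notin J$, then $s$ is isolated in $\supp P$ and hence an atom. So $b(s)$ is finite in any case, and likewise $a(t)$. By Lemma~\ref{lem:tau}~(ii),
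\[
	t-s<\tau\bigl((a(s),b(s)),(a(t),b(t))\bigr).
\]
Thus $b(s)<b(t)$ or $a(s)>a(t)$, and by reflection we may assume the former.

For small $\eps\in(0,1)$, Lemma~\ref{lem:tau} allows us to replace the pair on $(s,t)$ with an admissible one leading from $(a(s),b(s)+\eps)$ to $(a(t),b(t))$. If $s\in J$, we also add $\eps(x-s+\eta)/\eta$ to $b(x)$ on $[s-\eta,s]\subset J$. Here $\eta>0$ is so small that $\partial_b\psi(a(x),b(x)+u)\le1/\eta$ for these $x$ and $0\le u\le1$. On this interval $b'$ grows by $\eps/\eta$, and $\psi(a,b)$ grows by at most that amount.

The new pair is admissible on $J$. The function $g(a,b)$ has not decreased on $\supp P$. It has increased at the atom $s$ if $s\notin J$, and on $(s-\eta,s]$ otherwise. The latter interval has positive probability, because $s\in\supp P$ and $P((s,t))=0$. This contradicts \eqref{eq:relaxed}.

\textbf{Part (iii).} Fix an integer $j>k/2$. Let $P_\delta$ be uniform on the points $\pm(1+i\delta)$, $1\le i\le j$, with $\delta>0$. A unique maximiser would be symmetric. By Lemma~\ref{lem:compact}~(i) it would satisfy $f(x)\le C/|x|$, so the maximum would be at most $\log C$. But the density $\delta^{-1}f_*((x-1)/\delta)$ has log-likelihood
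\[
	\Bigl(1-\frac{k}{2(k-1)}\Bigr)\log(1/\delta)+O(1)\ \to\ \infty
	\quad\text{as} \ \delta\downarrow0. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:program}]
The values of the pair of $\Fh_n$ at $x_1,\dots,x_m$ form an element of $V$ with objective value $L(\Fh_n,P_n)$. For any $v\in V$, Lemma~\ref{lem:tight} gives
\[
	\sum_iw_i\log g(v_i)\le L(F_{v^*},P_n)\le L(\Fh_n,P_n).
\]
Equality throughout forces $v=v^*$ and, by Theorem~\ref{thm:proj}, $F_v=\Fh_n$. This determines $v$. The remaining claims follow from the construction of $F_v$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
\textbf{Part (i).} By the Glivenko--Cantelli theorem, the strong law of large numbers and \eqref{eq:Lstar}, almost surely Lemma~\ref{lem:compact}~(ii) applies to $(\Fh_n,P_n)$ for all large $n$, with fixed constants. Any subsequential limit $F$ from Lemma~\ref{lem:compact}~(iii) satisfies
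\[
	L(F,P)\ge\limsup L(\Fh_n,P_n)\ge\lim L(F_P,P_n)=L(F_P,P).
\]
Hence $F=F_P$.

\textbf{Part (ii), upper bound.} By equivariance let $\mu=0$ and $M=1$. By Lemma~\ref{lem:compact}~(i), $f$ and $\Ex\varrho(|X_1|)^2$ are bounded by $C$. Choose $\delta=\delta(k)$ such that intervals of length $2\delta$ have probability at most $1/6$. By the inequalities of Chebyshev and Dvoretzky--Kiefer--Wolfowitz, Lemma~\ref{lem:compact}~(ii) applies to $(\Fh_n,P_n)$ with $\pi=1/3$ and $R=R(k)$, except with probability at most $C/n$. Then $\fh_n$ lies in the class $\mathcal K$ of densities from $\FF_k$ with $(\mu,M)\in K$, where $K$ depends only on $k$.

Since $k\le2$, every $\tilde f\in\mathcal K$ satisfies $\tilde f(x)\le C(1+|x|)^{-2}$. Split $\R$ into the intervals $\pm[2^j-1,2^{j+1}-1]$, $j\ge0$. Right of the median, $\tilde f^{1/2}$ is the product of the monotone functions $(\tilde f/\tilde F^k)^{1/2}\le2\tilde f^{1/2}$ and $\tilde F^{k/2}\le1$. Left of the median there is an analogous factorisation. So on the $j$-th intervals, the supremum and the total variation of $\tilde f^{1/2}$ are at most $C2^{-j}$.

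Monotone functions with values in $[0,1]$ have $\eps$-bracketing entropy at most $C/\eps$ in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem~2.7.5). Hence on the $j$-th intervals the functions $\tilde f^{1/2}$ have $\eps_j$-bracketing entropy at most $C2^{-j/2}/\eps_j$ in $L^2(dx)$. One bracket suffices once $\eps_j\ge C2^{-j/2}$. Taking $\eps_j$ proportional to $\eps2^{-j/4}$ shows that the Hellinger bracketing entropy of $\mathcal K$ satisfies $\mathcal H(\eps)\le C/\eps$.

Theorem~1 of Wong and Shen (1995) provides universal constants $c_1,\dots,c_4>0$ with the following property. If
\[
	\int_0^{\sqrt2\eps}\mathcal H(u/c_3)^{1/2}\,du\le c_4\sqrt n\,\eps^2,
\]
then with probability at least $1-4e^{-c_2n\eps^2}$, all $\tilde f\in\mathcal K$ with $d_H(\tilde f,f)\ge\eps$ satisfy $\prod_i(\tilde f/f)(X_i)<e^{-c_1n\eps^2}$. The condition holds for $\eps=Cn^{-1/3}$, and the likelihood ratio of $\fh_n$ is at least one. Since $d_H^2\le2$, the upper bound follows.

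\textbf{Part (ii), lower bound.} Let $N:=\lceil n^{1/3}\rceil$. Consider the densities on $[0,1]$ which equal $1\pm\sin(2\pi Nx)/(8\pi N)$ on each interval $[j/N,(j+1)/N]$, with arbitrary signs. They satisfy $|f'|\le1/4\le f^2$. So $f/F$ is non-increasing and $f/(1-F)$ is non-decreasing, whence $F\in\FF_1\subset\FF_k$. Changing one sign gives a squared Hellinger distance of exact order $N^{-3}$, which is at most $1/n$. Assouad's lemma (Tsybakov, 2009, Section~2.7.2) yields a lower bound of order $N\cdot N^{-3}$.
\end{proof}

From here on $k=1$ and $m\ge2$. We write $\Fh$ and $\fh$ for $\Fh_n$ and $\fh_n$, and we put $r:=\fh/\Fh$ and $h:=\fh/(1-\Fh)$. The next lemma expresses the optimality conditions through a single function $p$, with $p^\pm:=\max\{\pm p,0\}$.

\begin{Lemma}
\label{lem:kkt}
There is a function $p$, vanishing outside $[x_1,x_m)$, with the following properties.

\noindent
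(i) On each $[x_i,x_{i+1})$ it is affine with positive slope, and $p+\Fn$ is continuous on $\R$.

\noindent
(ii) With $A(x):=\int_{x_1}^xp^-(1-\Fh)^{-2}\,d\Fh$ and $B(x):=\int_x^{x_m}p^+\Fh^{-2}\,d\Fh$,
\begin{equation}
\label{eq:kkt}
	p=\Fh-\Fn+\Fh B-(1-\Fh)A\quad\text{on} \ (x_1,x_m).
\end{equation}

\noindent
(iii) Apart from finitely many points of $(x_1,x_m)$, either
\[
	p>0,\quad r'=0,\quad p'=r(\Fn+A),
\]
or
\[
	p<0,\quad h'=0,\quad p'=h(1-\Fn+B).
\]
\end{Lemma}

\begin{proof}[\bf Proof]
With oriented integrals, $\tau_i:=\tau(v_i,v_{i+1})$ is smooth on $\R^{2m-2}$. Subtracting $t$ from all coordinates multiplies $\tau_i$ by $e^t$. Adding a small multiple of $(-i,i)_{i}$ to this direction gives one along which all constraints \eqref{eq:V} improve strictly. So the Mangasarian--Fromovitz condition holds at the maximiser.

Let $\nu_i,\tilde\nu_i,\lambda_i\ge0$ be Karush--Kuhn--Tucker multipliers of the three constraints in \eqref{eq:V}, with $\nu_1=\tilde\nu_{m-1}=0$. On $[x_i,x_{i+1})$ define
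\[
	p(x):=\lambda_i(x-y_i)+\nu_i-\tilde\nu_i,\qquad q(x):=\lambda_i/(r+h)(x),
\]
and let $p=q=0$ elsewhere. By complementary slackness, $\nu_i>0$ implies $y_i=x_i$, and $\tilde\nu_i>0$ implies $y_i=x_{i+1}$. Hence
\[
	p^+(x)=\lambda_i(x-y_i)^++\nu_i,\qquad p^-(x)=\lambda_i(y_i-x)^++\tilde\nu_i .
\]
We claim that, as measures on $\R$,
\begin{equation}
\label{eq:adjoint}
	\Fh\,d\Fn+dq-qr\,dx+dp^+=0,\qquad
	(1-\Fh)\,d\Fn-dq-qh\,dx-dp^-=0 .
\end{equation}
On $(x_i,y_i)$ we have $h'=0$ and $r'=-r(r+h)$, so $q'=qr$. On $(y_i,x_{i+1})$ we have $r'=0$ and $h'=h(r+h)$, so $q'=-qh$. Since $q(r+h)=\lambda_i$, this proves \eqref{eq:adjoint} between the observations.

For the atoms, note that $\phi:=1/\psi$ satisfies $\partial_a\phi+\partial_b\phi=-\phi$. This gives
\[
	\frac{\partial\tau_i}{\partial a_i}=\frac{\partial\tau_{i-1}}{\partial b_i}=\phi(v_i),\qquad
	\frac{\partial\tau_{i-1}}{\partial a_i}=-\phi(v_i)-(x_i-y_{i-1}),\qquad
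	\frac{\partial\tau_i}{\partial b_i}=-\phi(v_i)-(y_i-x_i).
\]
Also $\nabla\log g=(G,1-G)$. Let multipliers with index $0$ or $m$ be zero. Then stationarity in $a_i$, $i>1$, and in $b_i$, $i<m$, reads
\begin{align*}
	w_i\Fh(x_i)+(\lambda_i-\lambda_{i-1})\phi(v_i)
		+\nu_i-\nu_{i-1}-\lambda_{i-1}(x_i-y_{i-1})&=0,\\
	w_i(1-\Fh(x_i))-(\lambda_i-\lambda_{i-1})\phi(v_i)
		-\tilde\nu_i+\tilde\nu_{i-1}-\lambda_i(y_i-x_i)&=0.
\end{align*}
These are the equations \eqref{eq:adjoint} at $x_i$. The first equation at $x_1$ and the second at $x_m$ are trivial. This proves the claim.

Adding the two equations in \eqref{eq:adjoint} shows that $p+\Fn$ is continuous. Now divide the first by $\Fh$ and integrate over $(x,\infty)$. Divide the second by $1-\Fh$ and integrate over $(-\infty,x]$. Integration by parts yields
\[
	q+p^+=\Fh\,(1-\Fn+B),\qquad q+p^-=(1-\Fh)(\Fn+A)
\]
on $(x_1,x_m)$. Their difference is \eqref{eq:kkt}. At each point $p^+$ or $p^-$ vanishes, so $q>0$ and $\lambda_i>0$. Thus $p<0$ on $(x_i,y_i)$ and $p>0$ on $(y_i,x_{i+1})$. The formulae for $p'=q(r+h)$ follow from $(r+h)(1-\Fh)=r$ and $(r+h)\Fh=h$.
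\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:marshall}]
Put $D:=\Fn-F$. The hypothesis implies that $|D|\le\eps$ and $[x_1,x_m]\subset J(F)$. We will show that
\begin{equation}
\label{eq:pbound}
	\|p\|_\infty\le15\,\eps/\gamma .
\end{equation}
Since $\Fh B$ and $(1-\Fh)A$ take values in $[0,\|p\|_\infty]$, the asserted inequality then follows from \eqref{eq:kkt}. For samples from $F$ and $\gamma=1/4$, the smallest possible $\eps$ is distribution-free and of order $O_p(n^{-1/2})$ (Shorack and Wellner, 1986). This gives the last assertion.

Choose $x_1=z_0<z_1<\dots<z_N=x_m$ such that $p\le0$ and $p\ge0$ alternately on the \textsl{blocks} $(z_{j-1},z_j)$. The first block is negative and the last is positive, because $p(x_1)=-w_1$ and $p(x_m-)=w_m$. Since $p$ jumps only downwards, $p(z_j)\le0\le p(z_j-)$.

In this proof we redefine $\Fn(z_j)$ as $(\Fn+p)(z_j)$ and $p(z_j)$ as $0$. The new value of $\Fn$ lies between its one-sided limits. So the hypothesis, \eqref{eq:kkt} and the continuity of $p+\Fn$ are preserved. By right-continuity it suffices to bound the modified $p$.

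Let $(s,t)$ be a positive block, with $u_0:=\Fh(s)>0$ and $u_1:=\Fh(t)$. On this block $r$ and $A$ are constant, $r(x-s)=\log(\Fh(x)/u_0)$, and
\begin{equation}
\label{eq:block}
	p(x)=r\int_s^x(\Fn(y)+A(s))\,dy-\Fn(x)+\Fn(s),\qquad p(t)=0 .
\end{equation}
Fix $x\in(s,t)$, and put $\omega:=\int_s^xF\,dy\big/\int_s^tF\,dy\le(x-s)/(t-s)$. Since $f/F$ is non-increasing,
\[
	F(x)-F(s)\ge\omega\,(F(t)-F(s)).
\]
This is a reflected form of the concavity of the total time on test transform (Barlow et al., 1972). Inserting \eqref{eq:block} into $p(x)=p(x)-\omega p(t)$ now gives
\begin{equation}
\label{eq:key}
	p(x)\le2\eps+A(s)\log\frac{\Fh(x)}{u_0}
		+r\int_s^t\bigl(1_{[y\le x]}-\omega\bigr)D(y)\,dy .
\end{equation}

\textbf{Step 1: bounds at the ends of the blocks.} Define
\[
	K_A:=\max_{0<j<N}\Bigl(\frac{1-\Fh}{\Fh}A\Bigr)(z_j),\qquad
	K_B:=\max_{0<j<N}\Bigl(\frac{\Fh}{1-\Fh}B\Bigr)(z_j).
\]
The last term in \eqref{eq:key} is at most $2\eps r(x-s)$. Hence
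\[
	B(s)-B(t)\le\int_{u_0}^{u_1}\Bigl(2\eps+(A(s)+2\eps)\log\frac{u}{u_0}\Bigr)\frac{du}{u^2}.
\]
Under the normalised weight $u^{-2}\,du$, the variable $\log(u/u_0)$ is standard exponential, conditioned to lie in $[0,\log(u_1/u_0)]$. Its mean is at most $1$, and also at most $\frac12\log(1/u_0)\le(1-u_0)/(2u_0)$. Therefore
\[
	B(s)-B(t)\le(4\eps+K_A/2)(1/u_0-1/u_1).
\]
Summing over the positive blocks right of $z_j$ gives $K_B\le4\eps+K_A/2$. Reflection exchanges $(p,\Fn,A,B)$ with $(-p,1-\Fn,B,A)$ and gives $K_A\le4\eps+K_B/2$. Thus $K_A,K_B\le8\eps$.

\textbf{Step 2: bounds inside the blocks.} If $F(t)<4\eps$, then $p(x)\le\Fn(t)\le5\eps$, because $p+\Fn$ is non-decreasing. Otherwise choose $\ell>0$ with $F(t-\ell)=F(t)/2$, and put $d:=\min\{\ell,t-s\}$. By \eqref{eq:block},
\[
	rd\,(F(t)/2-\eps)\le r\int_s^t\Fn\,dy\le\Fn(t)\le F(t)+\eps ,
\]
so $rd\le5$. Concavity of $\log F$ gives $F(t-y)\le2^{-y/\ell}$ for $y\ge\ell$. Hence
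\[
	\int_s^tF^\gamma\,dy\le d\Bigl(1+\frac1{\gamma\log2}\Bigr)\le\frac{2d}{\gamma}.
\]
The last term in \eqref{eq:key} is therefore at most $10\eps/\gamma$. The second is at most $A(s)(1-u_0)/u_0\le8\eps$. Altogether $p\le10\eps+10\eps/\gamma\le15\eps/\gamma$. Negative blocks are handled by reflection.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:H} and Theorem~\ref{thm:limit}]
We prove uniqueness of $H$ first. Its existence will come out of the convergence argument.

\textbf{Step 1: uniqueness.} Let $H_1$ and $H_2$ be two solutions for the same path $W$, and let $U:=H_1-H_2$. At each point of $\{U>0\}$ we have $H_1>W$ or $H_2<W$. So $U''\ge0$ almost everywhere on this set, and $U^+$ is convex. Being $o(|t|)$, it is constant. The same applies to $U^-$, so $U$ is constant.

Suppose that $U>0$. On the open set $\{H_2<W<H_1\}$ we would have $U''=1$, so this set is empty. By connectedness, $W\ge H_1$ everywhere or $W\le H_2$ everywhere. Then $H_2''\equiv-\theta$ or $H_1''\equiv1-\theta$, which violates the growth condition. By symmetry, $U=0$.

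\textbf{Step 2: rescaling.} Assume the conditions of Theorem~\ref{thm:limit}~(i). Let $\kappa:=\bigl(f^2/(F(1-F))\bigr)(x_o)$ and $c:=\min\{\theta,1-\theta\}/2$. At $x_o$,
\[
	f^2/F-f'=(1-\theta)\kappa,\qquad f^2/(1-F)+f'=\theta\kappa .
\]
Choose $I=[x_o-\eta,x_o+\eta]\subset J(F)$ on which both left sides are continuous and larger than $3c\kappa/2$.

By Theorem~\ref{thm:marshall}, $\log\Fh\to\log F$ locally uniformly on $J(F)$, in probability. These functions are concave and continuously differentiable, so $\fh\to f$ uniformly on $I$, in probability. By \eqref{eq:pbound}, $p$, $A$ and $B$ are uniformly $O_p(n^{-1/2})$ on $I$. The same is then true of $R:=\Fh B-(1-\Fh)A$ and of its derivative
\[
	R'=\fh\,\bigl(A+B-p^+/\Fh-p^-/(1-\Fh)\bigr).
\]

Let $\delta:=(f(x_o)/(n\kappa^2))^{1/3}$, so that $\kappa\delta^2=(f(x_o)\delta/n)^{1/2}$. With $D=\Fn-F$, $x=x_o+\delta t$ and $|t|\le T_n:=\eta/\delta$, define
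\[
	H_n(t):=\frac{(\Fh-F)(x)-(D-R)(x_o)}{\kappa\delta^2},\qquad
	W_n(t):=\frac{(D-R)(x)-(D-R)(x_o)}{\kappa\delta^2}.
\]
By \eqref{eq:kkt}, $H_n(t)-W_n(t)=p(x)/(\kappa\delta^2)$. Moreover $\sup|H_n|=O_p(n^{1/6})$, and $H_n'(0)$ is the statistic in Theorem~\ref{thm:limit}~(i).

The contribution of $R$ to $W_n(t)$ is $O_p(n^{-1/6})|t|$. So $W_n\to_d W$ in the topology of locally uniform convergence, by the functional limit theorem for the local empirical process. Doob's inequality, applied to the usual empirical martingales on either side of $x_o$, gives
\[
	\Ex\sup_{|t|\le T}|D(x_o+\delta t)-D(x_o)|^2=O(T\delta/n)
\]
uniformly in $T\le T_n$. Summing over dyadic $T$ yields
\begin{equation}
\label{eq:Wn}
	\sup_{|t|\le T_n}|W_n(t)|/(1+|t|)=O_p(1).
\end{equation}

By Lemma~\ref{lem:kkt}~(iii), $\fh'=\fh^2/\Fh$ where $p>0$, and $\fh'=-\fh^2/(1-\Fh)$ where $p<0$. Since $H_n''=(\fh'-f')/\kappa$, at all but finitely many points one of the following holds:
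\begin{equation}
\label{eq:Hn}
	H_n>W_n \ \text{and} \ H_n''=1-\theta+o_p(1);\qquad
	H_n<W_n \ \text{and} \ H_n''=-\theta+o_p(1).
\end{equation}
The remainders are uniform on compact sets. Moreover, with probability tending to one, $H_n''\ge c$ in the first case and $H_n''\le-c$ in the second, throughout $[-T_n,T_n]$.

\textbf{Step 3: tightness.} Let $t_*$ maximise $H_n(t)-ct^2/4$ on $[-T_n,T_n]$. Since $T_n^2$ is of order $n^{2/3}$, the point $t_*$ is interior with probability tending to one. It is then a limit of points with $H_n<W_n$, for otherwise the function would be strictly convex near $t_*$. So its maximum is at most $\sup_t(W_n(t)-ct^2/4)$, which is $O_p(1)$ by \eqref{eq:Wn}. Applying the same argument to $-H_n$ gives
\[
	|H_n(t)|\le K_n+ct^2/4\quad\text{for} \ |t|\le T_n,\qquad K_n=O_p(1).
\]
Together with \eqref{eq:Hn}, this shows that $(H_n,H_n')$ is tight for locally uniform convergence.

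\textbf{Step 4: the limit.} Let $(H,W,K)$ be a subsequential limit in distribution of $(H_n,W_n,K_n)$. By Skorokhod's representation and \eqref{eq:Hn}, $H$ satisfies $-\theta\le H''\le1-\theta$ and \eqref{eq:H}. Also $|H(t)|\le K+ct^2/4$.

For each $s$, the function $t\mapsto H(t)-c(t-s)^2/2$ therefore attains its maximum. Since $1-\theta>c$, it does so at a point where $H\le W$. This and the analogous lower bound give
\begin{equation}
\label{eq:barrier}
	|H(s)|\le\sup_t\bigl(|W(t)|-c(t-s)^2/2\bigr).
\end{equation}
Since $W(t)=o(|t|)$, the right side is $o(|s|)$. So $H$ has all the properties in Lemma~\ref{lem:H}. By Step~1, the conditional law of $H$ given $W$ is the point mass at the unique solution. Hence the limit law does not depend on the subsequence, and $H_n'(0)\to_dZ_\theta$. This proves Theorem~\ref{thm:limit}~(i).

For the logistic distribution, $\theta=1-F(x_o)$ takes every value in $(0,1)$. So we have also proved existence in Lemma~\ref{lem:H}.

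\textbf{Step 5: properties of $Z_\theta$.} Uniqueness and the reflection $t\mapsto-t$ show that $Z_\theta$ is symmetric. The solution for $W(s+\cdot)-W(s)$ is $H(s+\cdot)-W(s)$, so $H'$ is stationary. If $Z_\theta$ were degenerate, then $H'\equiv0$. By \eqref{eq:H}, $W=H$ would be constant, which is false.

Let $T:=c^{-2/3}$. By \eqref{eq:barrier} and Brownian scaling, $\max_{|s|\le T}|H(s)|$ is stochastically smaller than $c^{-1/3}S$. We have $H''\ge-2c$ almost everywhere or $H''\le2c$ almost everywhere. Taylor's formula at $\pm T$ thus gives
\[
	|H'(0)|\le\frac2T\max_{|s|\le T}|H(s)|+cT ,
\]
and the right side is stochastically smaller than $c^{1/3}(2S+1)$.

\textbf{Step 6: the affine case.} Let $\log F$ be affine on $I=[x_o-\eta,x_o+\eta]\subset J(F)$. Then $\log\Fh-\log F$ is concave on $I$. So its derivative at $x_o$ is bounded in modulus by $2\eta^{-1}\sup_I|\log\Fh-\log F|$. By Theorem~\ref{thm:marshall} this is $O_p(n^{-1/2})$, and Theorem~\ref{thm:limit}~(ii) follows from $\fh=\Fh\,(\log\Fh)'$. The argument for $\log(1-F)$ is the same.
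\end{proof}

\end{document}
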